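# An Iterated Logarithm in the Correlation Term of the Weak RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $m\times n$ matrix with independent isotropic rows and entries bounded by $\rho$. Let $\tilde\mu_{T_0,r}$ be the largest correlation between a fixed set $T_0$ of $s\le n/2$ columns of $A/\sqrt m$ and any $r<s$ other columns. In his study of the weak RIP, Inoue bounded $m\tilde\mu_{T_0,r}^2/\rho^2$ by a multiple of $sr\log n$. We examine how far this can be improved when $m\ge\rho^2s\,\mathrm{polylog}(\rho n)$. We first construct matrices for which this quantity is, with constant probability, at least of order $s+r\log n+r\log s\log(es/r)$. We then show that it is always, with high probability, at most of order $s+r\log n+r\log s\log\log s$. The bounds agree up to constants whenever $r\le s/\log s$, and they never differ by more than a factor of order $\log\log s$.

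**Keywords:** Coefficient of correlation, Compressed sensing, Isotropy property, Lower bounds, Walsh matrix, Weak restricted isometry property.

## 1 Introduction

Compressed sensing (CS) concerns the reconstruction of a nearly sparse vector $x\in\mathbb R^n$ from noisy observations of $Ax$, where $A$ is an $m\times n$ matrix. The usual hypothesis under which $l_1$ optimization succeeds is the following [1].

**Definition 1.1.** The restricted isometry constant $\delta_k$ of $A$ is the least $\delta$ such that
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\tag{1.1}$$
for every $k$-sparse $x$. If $\delta_k<1$, then $A$ has the restricted isometry property (RIP) of order $k$.

For rows sampled from a bounded orthonormal system, M. Rudelson and R. Vershynin have shown that order $k\log^4n$ rows give the RIP with a fixed constant [2]. This has been reduced to $k\log^2k\log n$ [3, 4, 5]. Recently, W. Burstein, A. Iosevich and B. Krause have obtained order $k\log(2k)\log(2en/k)$ for unitary matrices with entries of equal modulus [6]. A lower bound of this order for Walsh matrices is due to J. Błasiok et al. [7]. E.J. Candès and Y. Plan have introduced a version of the RIP adapted to one location [8].

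**Definition 1.2.** Let $T_0\subset\{1,\dots,n\}$ with $|T_0|=s$. The weak RIP constant $\delta_{T_0,r}$ is the least $\delta$ such that (1.1) holds for every $x$ with at most $r$ nonzero entries outside $T_0$.

H. Inoue has shown that $\delta_{T_0,r}$ equals, within a factor 2, the largest of three numbers [9, Theorem 2.1]. Two of them are isometry constants of $A_{T_0}$ and $A_{T_0^c}$. The third is the coefficient of correlation
$$\mu_{T_0,r}=\max\{\|A_{T_0}^\star A_R\|;\ R\subset T_0^c,\ |R|=r\}.$$

We call a random matrix $A$ *$\rho$-admissible* if its rows $a_i$ are independent, $E(a_ia_i^\star)=I$ and $|a_{ij}|\le\rho$. We write $\tilde\mu_{T_0,r}$ for the coefficient of $\tilde A=A/\sqrt m$. The proof of Lemma 3.3 in [9] gives, with high probability,
$$\frac m{\rho^2}\,\tilde\mu_{T_0,r}^2\le C\,sr\log n.\tag{1.2}$$
(The parameter $\rho$ in that lemma must be read as the square of the bound on the entries, as in [8].) This estimate is the source of the product $sr$ in Theorems 3.1 and 3.2 of [9].

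For Gaussian matrices with $m\ge s+r\log(en/r)$, Chevet's inequality [10] shows that $m\tilde\mu^2_{T_0,r}$ has order $s+r\log(en/r)$; see [11] for sub-Gaussian cross-covariances. For admissible matrices, the improvements of (1.2) known to us go through $\mu_{T_0,r}\le\delta_{T_0,r}\le\delta_{s+r}$. They therefore inherit the logarithms of the two isometry constants, namely $s\log s$ and $r\log r\log(n/r)$.

In this paper we show that, for $m\ge\rho^2s\,\mathrm{polylog}(\rho n)$, the worst case of the left side of (1.2) lies between constant multiples of
$$s+r\log n+r\log s\,\log\frac{es}r\qquad\text{and}\qquad s+r\log n+r\log s\,\log\log s.\tag{1.3}$$
These have the same order for all $n$ when $r\le s/\log s$. For example, let $n=s^2$ and $r=\lfloor s/\log s\rfloor$. Then (1.2) gives $s^2$, the worst case of the weak RIP constant cannot give less than $s\log s$, and Gaussian matrices give $s$. The true order is $s\log\log s$.

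Throughout, $16\le s\le n/2$, $1\le r<s$ and $\rho\ge1$. The letters $c,C$ denote positive absolute constants, and $y_S$ is the vector $y$ with its entries outside $S$ replaced by zero.

## 2 The Coefficient of Correlation and Walsh Matrices

In this section we prove the lower bound. The count of subspaces in its proof follows the idea of [7].

**Theorem 2.1.** Suppose that $m\ge\rho^2(s\log s+\log n)$. Then there is a $\rho$-admissible matrix with identically distributed rows such that, with probability at least $1/16$,
$$\tilde\mu_{T_0,r}\ge c\rho\sqrt{\frac{s+r\log n+r\log s\,\log(es/r)}m}.\tag{2.1}$$

**Proof.** We use the standard binomial estimate for a sum $S_M$ of $M$ independent signs:
$$P\big(|S_M|\ge c\sqrt{bM}\big)\ge2^{-b},\qquad 2\le b\le10M.\tag{2.2}$$
First let $\rho=1$, and assume only $m\ge\frac12(s\log s+\log n)$. Note that $\log n\le\log(en/r)+\log s$. It is therefore enough to obtain $\mu_{T_0,r}^2\ge cmQ$ with probability at least $1/8$, where $Q$ is the largest of
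$$s,\qquad r\log(en/r),\qquad r\log s\,\log(es/r).$$

For the first two, let all entries of $A$ be independent signs. Each entry of $A_{T_0}^\star A_{T_0^c}$ is distributed as $S_m$. By (2.2) and Markov's inequality, with probability at least $1/8$, at least $s/8$ entries of its first column have modulus at least $c\sqrt m$. This gives the term $s$.

The entries of its first row are independent. Take $r$ disjoint groups of $\lfloor(n-s)/r\rfloor$ of them. By (2.2), each group contains an entry of modulus at least $c\sqrt{m\log(en/r)}$ with probability at least $1/4$. Hence at least $r/8$ groups do so with probability at least $1/8$. This gives the second term.

For the third, choose $d$ with $2^d\le s<2^{d+1}$, let $k\ge1$ be the least integer with $2^{d-k}\le r$, and put $b=kd/2^{k+2}$. Since $2^{d-k}\ge r/4$, we have
$$2^db\ge c\,r\log s\,\log(es/r).\tag{2.3}$$
If $b<10$, the third term is at most $Cs$ and we are done. Otherwise $d\ge80$ and $k\le d/4$.

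For $z\in\mathbb F_2^d$ put $u(z)=((-1)^{\alpha\cdot z})_{\alpha\in\mathbb F_2^d}$. To form the $i$-th row, draw a uniform point $z_i$ and an independent sign $\epsilon_i$. Place $u(z_i)$ in $2^d$ fixed columns of $T_0$ and $\epsilon_iu(z_i)$ in $2^d$ fixed columns of $T_0^c$. Fill the other columns with independent signs. This matrix is 1-admissible.

For the moment, let the number $M$ of rows be Poisson with mean $m/2$. Then the sums $G(z)=\sum_{i\le M,\,z_i=z}\epsilon_i$ are independent and identically distributed. Each has a Poisson number of terms with mean $\lambda=m/2^{d+1}\ge\frac14\log s$, so it has at least $\lambda/2$ terms with probability at least $1/2$. Since $b\le d/8$, (2.2) shows that
$$\mathcal S=\{z;\ |G(z)|\ge c\sqrt{b\lambda}\}$$
contains each point independently with the same probability $\pi\ge2^{-b}$.

Let $W$ count the $k$-dimensional subspaces $V$ with $V\setminus\{0\}\subset\mathcal S$. Two independent uniform $k$-dimensional subspaces meet in dimension at least $j$ with probability at most $2^{kj}2^{(k-d)j}\le2^{-jd/2}$. Also $(2^j-1)k/2^k\le j$ for $0\le j\le k$. Hence
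$$\frac{EW^2}{(EW)^2}\le\sum_{j=0}^k2^{-jd/2}\pi^{-(2^j-1)}\le\sum_{j\ge0}2^{-jd/4}\le2,$$
so such a subspace $V$ exists with probability at least $1/2$.

The unit vector $y=2^{-(d-k)/2}1_{V^\perp}$ is $r$-sparse, and $\langle u(z),y\rangle=2^{(d-k)/2}1_V(z)$. The vectors $u(z)$ are orthogonal, so
$$\Big\|\sum_{i\le M}\epsilon_iu(z_i)\langle u(z_i),y\rangle\Big\|_2^2=2^{2d-k}\sum_{z\in V}G(z)^2\ge c\,m\,2^db.$$
We have $P(M>m)\le2/m\le1/10$. When $M\le m$, the rows $M+1,\dots,m$ add a conditionally symmetric vector, which does not decrease the norm with probability at least $1/2$. By (2.3), the third term is obtained with probability at least $1/5$.

For general $\rho$, multiply each row independently by $\rho$ with probability $\rho^{-2}$, and by $0$ otherwise. The matrix is $\rho$-admissible, and at least $m/(2\rho^2)$ rows survive with probability at least $1/2$. Applying the above to these rows gives $\mu_{T_0,r}\ge c\rho\sqrt{mQ}$. Since $\tilde\mu_{T_0,r}=\mu_{T_0,r}/m$, this is (2.1). ∎

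## 3 Upper Bounds with Probability

In this section $A$ is an arbitrary $\rho$-admissible matrix. We put
$$\Lambda_*=\log n+\log s\,\log\log s.$$

**Theorem 3.1.** Let $0<\beta\le m/(\rho^2s)$. Each of the following holds with probability at least $1-e^{-\beta}$.

(i) If $m\ge\rho^2(s\log s+r\log^4(\rho n))$, then
$$\tilde\mu_{T_0,r}\le C\rho\sqrt{\frac{s+r\log s\,\log(en/r)+r\beta}m}.$$

(ii) If $m\ge\rho^2(s\log s+r\log^{155}(\rho n))$, then
$$\tilde\mu_{T_0,r}\le C\rho\sqrt{\frac{s+r\Lambda_*+r\beta}m}.$$

We have not tried to reduce the exponent 155. The next theorem states the result without reference to $r$, in a form that is optimal for every $n\ge2s$ once $s$ is large.

**Theorem 3.2.** Let $m\ge\rho^2s\log^{155}(\rho n)$. With probability at least $1-1/n$, the inequality
$$\|\tilde A_{T_0}^\star\tilde Ax\|_2\le\frac\rho{\sqrt m}\big(a\sqrt s\,\|x\|_2+b\,\|x\|_1\big)\quad\text{for all }x\text{ with }\operatorname{supp}x\subset T_0^c\tag{3.1}$$
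holds with $a=C$ and $b=C\sqrt{\Lambda_*}$. Conversely, if (3.1) holds with this probability for every $\rho$-admissible matrix, and $s$ is sufficiently large in terms of $a$, then $b\ge c\sqrt{\Lambda_*}$.

The proofs rest on five lemmas about a Gaussian matrix. Let $Z$ be a finite set with a measure $\nu$, and write $\|\cdot\|$ for the $L^2(\nu)$ norm of a function. Put $N=n-s$. Given $u:Z\to\mathbb R^s$ and $v:Z\to\mathbb R^N$, put $f_x=\langle u,x\rangle$ and $g_y=\langle v,y\rangle$. We assume, for some $D\ge r$, that
$$\|u(z)\|_2^2\le s,\quad\|v(z)\|_\infty\le1,\quad\|f_x\|\le\|x\|_2,\quad\|g_y\|\le\|y\|_2\tag{3.2}$$
for all $z$, all $x$ and all $D$-sparse $y$. With independent standard Gaussian variables $\gamma_z$, let
$$X=\sum_{z\in Z}\gamma_z\sqrt{\nu(z)}\,u(z)v(z)^\star.$$
Then $\langle x,Xy\rangle$ has standard deviation $\|f_xg_y\|$.

Let $Y$ be the set of $r$-sparse vectors in the unit ball of $\mathbb R^N$, and put
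$$\omega(y)=\|y\|_2^2+\frac{\|y\|_1}{\sqrt r},\qquad\Sigma(y)=\int g_y^2\,uu^\star d\nu,$$
$$d(y,t)=\min\Big\{\int(1-\chi)g_y^2\,d\nu;\ \ \chi:Z\to[0,1],\ \int\chi g_y^2\,uu^\star d\nu\preceq tI\Big\}.$$
The weight $\omega$ is additive over disjoint supports and is at most 2 on $Y$. The number $d(y,t)$ is the mass of $g_y^2$ that must be deleted to bring $\|\Sigma(y)\|$ down to $t$.

The main step is Lemma 3.4. It says that if $d(y,t)$ is not negligible, then part of the support of $y$ lies in a set of only $r\,\mathrm{polylog}(n)$ columns with a short description. On such a set, $\log(n/r)$ becomes an iterated logarithm.

Several ingredients are known. Lemma 3.1 is the analysis of the $p$-norm learning algorithm [12]. Convexity and descent arguments have been applied to bounded orthonormal systems in [13] and [6]. The pointwise decomposition in Lemma 3.3 is of the kind used in [3, 4], and the sampling in Lemma 3.4 is Maurey's empirical method.

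We put $\Lambda=\log n$. In Lemmas 3.1–3.4 we assume that
$$C_0\le\Lambda\le s,\qquad|Z|\le3n^4,\tag{3.3}$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 3.1.** (i) Let $q\ge2$, $1/q+1/q'=1$, and let $J$ be the gradient of $\frac12\|\cdot\|_q^2$. Let $\|\xi_i\|_q\le b$, $L_i>0$, $\eta_0=0$ and
$$\eta_i=\eta_{i-1}+\frac{L_i}{(q-1)b^2}\,\xi_i.$$
If $\langle\xi_i,w-J(\eta_{i-1})\rangle\ge L_i$ at every step, then $\sum_iL_i^2\le(q-1)b^2\|w\|_{q'}^2$ and $\|J(\eta_i)\|_{q'}\le2\|w\|_{q'}$.

(ii) For every integer $h\ge1$ there is a family $\mathcal F_h$ of at most $e^{5\Lambda h}$ functions such that every $f_x$ with $\|x\|_2\le1$ is within $\sqrt{s/h}$ of one of them, uniformly on $Z$.

**Proof.** Put $\Phi_i=\frac12\|w\|_{q'}^2+\frac12\|\eta_i\|_q^2-\langle\eta_i,w\rangle$. The smoothness inequality
$$\tfrac12\|\eta+\xi\|_q^2\le\tfrac12\|\eta\|_q^2+\langle J(\eta),\xi\rangle+\tfrac{q-1}2\|\xi\|_q^2$$
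gives $\Phi_i\le\Phi_{i-1}-L_i^2/(2(q-1)b^2)$. Also $\Phi_0=\frac12\|w\|_{q'}^2$, $\Phi_i\ge\frac12(\|w\|_{q'}-\|\eta_i\|_q)^2$ and $\|J(\eta)\|_{q'}=\|\eta\|_q$. This proves (i).

For (ii), take $q=2$, $b=\sqrt s$, $w=x$ and $L_i=\sqrt{s/h}$. Use $\xi_i=\pm u(z)$ as long as the error at some $z$ exceeds $L_i$. There are at most $h$ steps, hence at most $(2|Z|+1)^h$ outcomes. ∎

**Lemma 3.2.** There is $Z_0\subset Z$ with $|Z_0|\le s^9$ such that
$$\|\Sigma(y)\|\le1+2\max_{z\in Z_0}g_y(z)^2\quad\text{whenever }\|y\|_1\le9\sqrt r.$$

**Proof.** Put $b=\int\|u\|_2^2d\nu\le s$; we may assume $b>0$. Draw $s^9$ independent points $z_i$ from $\|u\|_2^2\nu/b$, and put $U_i=b\,u(z_i)u(z_i)^\star/\|u(z_i)\|_2^2$. The entries of $U_i$ and of $v_j(z_i)v_l(z_i)U_i$ are bounded by $s$.

By Hoeffding's inequality and $\Lambda\le s$, there is a choice of points for which the sample means of all these at most $2n^4$ entries are within $1/(81s^2)$ of their expectations. Then the sample mean of $U_i$ has norm at most 2. The sample mean of $g_y(z_i)^2U_i$ is within $\|y\|_1^2/(81s)\le1$ of $\Sigma(y)$ in operator norm. ∎

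**Lemma 3.3.** Let $0\le\kappa\le3\Lambda$ be an integer, and let $\mathcal N$ be a fixed set of at most $\exp(4^\kappa\Lambda)$ unit vectors in $\mathbb R^s$. With probability at least $1-1/n$, for all $x\in\mathcal N$, $y\in\mathbb R^N$ and $t\ge0$,
$$\langle x,Xy\rangle\le C\Big(\sqrt\Lambda\,\|y\|_1+\sqrt{4^\kappa\Lambda t}+\Lambda^{5/2}\sqrt{s\,d(y,t)}\Big).$$

**Proof.** Put $M_k=2^{-k}\sqrt s$. For $f=f_x$ and $k<\kappa$, choose $\hat f_k\in\mathcal F_{4^k}$ with $|f-\hat f_k|\le M_k$, and put $\hat f_\kappa=f$. The sequence $(\hat f_0,\dots,\hat f_k)$ has at most $\exp(7\cdot4^k\Lambda)$ possible values.

For $k<\kappa$, let $E_k$ be the set of points at which $k$ is the first index with $|\hat f_k|>2M_k$. Let $E_\kappa$ be the rest of $Z$. On $E_k$ we have $|f|\le6M_k$, and also $|f|\ge M_k$ if $k<\kappa$. Put
$$\phi_{k,0}=\hat f_k1_{E_k},\qquad\phi_{k,j}=(\hat f_{k+j}-\hat f_{k+j-1})1_{E_k}\quad(1\le j\le\kappa-k).$$
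Then $f=\sum\phi_{k,j}$ and $|\phi_{k,j}|\le7\min(2^{-j}|f|,M_{k+j})$. Splitting $g_y^2$ as in the definition of $d(y,t)$ gives
$$\|\phi_{k,j}g_y\|\le7\big(2^{-j}\sqrt t+M_{k+j}\sqrt{d(y,t)}\big).\tag{3.4}$$

Fix $j$. Put $\lambda=2^j\sqrt\Lambda$ and $\Phi(w)=\sum_{l\le N}\cosh(\lambda w_l)$. For $\gamma'\in\mathbb R^{E_k}$ put
$$B_k\gamma'=\sum_{z\in E_k}\gamma'_z\sqrt{\nu(z)}\,\phi_{k,j}(z)v(z).$$
Starting from $w_{-1}=0$, define recursively
$$\mathcal C_k=\big\{\gamma';\ \Phi(w_{k-1}+B_k\gamma')\le2e^{\lambda^2\|\phi_{k,j}\|^2/2}\,\Phi(w_{k-1})\big\},\qquad w_k=w_{k-1}+B_k\gamma^{(k)},$$
where $\gamma^{(k)}$ is the point of the closed convex set $\mathcal C_k$ nearest to $\gamma|_{E_k}$.

By Markov's inequality, $\mathcal C_k$ has Gaussian measure at least $1/2$. For a fixed sequence $(\hat f_0,\dots,\hat f_{k+j})$, this set depends only on the variables $\gamma_z$ with $z\in E_0\cup\dots\cup E_{k-1}$. It is therefore independent of $\gamma|_{E_k}$. By the Gaussian isoperimetric inequality [10], the distance from $\gamma|_{E_k}$ to $\mathcal C_k$ exceeds $a$ with probability at most $e^{-a^2/2}$. A union bound shows that, with probability at least $1-1/n$, for all $k$, $j$ and all sequences,
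$$\|\gamma|_{E_k}-\gamma^{(k)}\|_2\le5\cdot2^{k+j}\sqrt\Lambda.\tag{3.5}$$

Since $\sum_k\|\phi_{k,j}\|^2\le49\cdot4^{-j}$, we have $\Phi(w_{\kappa-j})\le n2^{\kappa+1}e^{25\Lambda}$. Hence $\|w_{\kappa-j}\|_\infty\le C2^{-j}\sqrt\Lambda$. By (3.4), (3.5) and the Cauchy–Schwarz inequality, the functions $\phi_{k,j}$ with this $j$ contribute to $\langle x,Xy\rangle$ at most
$$C2^{-j}\sqrt\Lambda\,\|y\|_1+35\sqrt\Lambda\sum_{k\le\kappa-j}\big(2^k\sqrt t+\sqrt{s\,d(y,t)}\big).$$
Summing over $j$ proves the lemma. ∎

**Lemma 3.4.** Suppose that $s\le r\Lambda^2$ and $D\ge r\Lambda^{151}$. There are families $\mathcal T_h$ $(h\ge1)$ of subsets of $\{1,\dots,N\}$, with $|\mathcal T_h|\le e^{22\Lambda h}$, that have the following property. If $y\in Y$, $L\ge1$ and $d(y,L^2\omega(y))\ge\Lambda^{-7}$, then there are $h$ and $\Omega\in\mathcal T_h$ such that
$$|\Omega|\le r\Lambda^{192},\qquad\omega(y_\Omega)\ge2\Lambda^{-10},\qquad hL^2\le Cr\,\omega(y_\Omega).$$

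**Proof.** *Step 1: the families.* Let $\mathcal M_0$ consist of the constant function 1. For $h\ge1$, let $\mathcal M_h$ consist of the indicators of the sets $\{|\hat f|\le2\sqrt{s/h}\}$ with $\hat f\in\mathcal F_h$. By Carathéodory's theorem there is a distribution on $\{\pm1\}^s$ with 8-wise independent uniform coordinates whose support $\mathcal E$ has at most $n^9$ points.

For a function $\zeta$ and an integer $p\ge1$, let $\mathcal T(\zeta,p)$ consist of the sets
$$\Big\{j;\ \Big|\int\zeta f_{x'}f_{x''}g_{y'}v_j\,d\nu\Big|\ge1\Big\},$$
where $x'$ is a linear combination of $p$ vectors $u(z)$, $x''$ is a linear combination of $p$ vectors of $\mathcal E$, and $y'$ is $p$-sparse.

There are at most $n^{15p}$ choices of these vectors and of the support of $y'$. For each choice, the set is determined by the signs of $2N$ polynomials of degree at most 3 in $3p$ real coefficients. Now $M$ polynomials of degree at most 3 in $k\ge2$ variables have at most $(150M)^k$ sign patterns [14, Section 6.2]. Hence $|\mathcal T(\zeta,p)|\le n^{21p}$.

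Let $\mathcal T_h$ consist of the unions $\Omega^1\cup\dots\cup\Omega^l$ with $l\ge1$ and $\Omega^i\in\mathcal T(\zeta,p_i)$, for a single $\zeta\in\mathcal M_{h_0}$, where $h_0+p_1+\dots+p_l=h$. Then $|\mathcal T_h|\le2^hn^{21h}\le e^{22\Lambda h}$.

*Step 2: an eigenvector of moderate amplitude.*Write $g=g_y$ and $t_0=L^2\omega(y)$. The hypothesis and (3.2) give $\omega(y)\ge\Lambda^{-7}$. Put $\Sigma_\chi=\int\chi g^2uu^\star d\nu$, and choose $\chi:Z\to[0,1]$ minimizing
$$\int(1-\chi)g^2d\nu+\Lambda^{-9}\log\max\big(1,\|\Sigma_\chi\|/t_0\big).$$
Since $\|\Sigma(y)\|\le\|y\|_1^2\le rt_0$, the value at $\chi=1$ is less than $\Lambda^{-7}$. The minimizer therefore has $t:=\|\Sigma_\chi\|>t_0$.

By concavity of the logarithm, $\chi$ is a local, hence global, minimizer of the convex function $\int(1-\chi)g^2d\nu+\|\Sigma_\chi\|/(\Lambda^9t)$. The optimality condition gives a matrix $\varrho\succeq0$ of trace 1, supported on the top eigenspace of $\Sigma_\chi$, such that $u^\star\varrho u\le\Lambda^9t$ wherever $\chi g^2\nu>0$.

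Write $\varrho=\sum\varrho_ie_ie_i^\star$ with orthonormal $e_i$, and take $x=\sum\pm\sqrt{\varrho_i}\,e_i$ with random signs. Then $Ef_x^4\le3(u^\star\varrho u)^2$ pointwise. So there is a unit vector $x$ with $\Sigma_\chi x=tx$ for which $f=f_x$ satisfies $\int\chi g^2f^4d\nu\le3\Lambda^9t^2$. As $\int\chi g^2f^2d\nu=t$, it follows that
$$\int_{\{f^2\le6\Lambda^9t\}}f^2g^2d\nu\ge t/2.\tag{3.6}$$

Put $h_0=\lfloor s/(\Lambda^{19}t)\rfloor$, so that $h_0L^2\le r\Lambda^{-10}$. By Lemma 3.1(ii), or trivially if $h_0=0$, there is $\zeta\in\mathcal M_{h_0}$ with
$$1_{\{f^2\le\Lambda^{19}t\}}\le\zeta\le1_{\{f^2\le25\Lambda^{19}t\}}.$$
Put $H=\int\zeta f^2vv^\star d\nu$ and $e(S)=y_S^\star Hy_S$. The entries of $H$ have modulus at most 1.

*Step 3: a subset on which $H$ acts coherently.*

Suppose that $S\subset\operatorname{supp}y$ and $e(S)\ge t/8$. Choose a nonempty $R\subset S$ maximizing $e(R)/\sqrt{\omega(y_R)}$, and put
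$$\omega'=\omega(y_R),\qquad\lambda=e(R)/\omega',\qquad\tau=\lambda/\sqrt r,\qquad\ell=r\omega'/\lambda.$$
We have $\lambda\sqrt{\omega'}\ge t/(8\sqrt{\omega(y)})$. We also have $e(R)\le25\Lambda^{19}t\omega'$ and $e(R)\le\|y_R\|_1^2\le r\omega'^2$. These imply
$$\max\Big(\frac{L^2}8,\frac t{16}\Big)\le\lambda\le\Lambda^{20}t,\qquad\omega'\ge\Lambda^{-41},\qquad\ell\ge1,\qquad\frac s\ell\le\Lambda^{63}t.\tag{3.7}$$
For $j\in R$, maximality gives $e(R\setminus\{j\})\le e(R)-\lambda\omega(y_{\{j\}})/2$. Expanding the left side yields $2y_j(Hy_R)_j\ge\lambda|y_j|/(2\sqrt r)$, so
$$|(Hy_R)_j|\ge\tau/4,\qquad j\in R.\tag{3.8}$$

*Step 4: locating a fixed proportion of $R$.*

Let $p=\lceil C_1\ell\rceil$, where $C_1$ is a large absolute constant. We define three independent random vectors.

- The vector $y'$ has independent coordinates and is supported in $R$. For $j\in R$ with $|y_j|\ge\tau$, put $y'_j=y_j$. For the other $j\in R$, put $y'_j=\tau\operatorname{sgn}y_j$ with probability $|y_j|/\tau$, and $y'_j=0$ otherwise. Then $Ey'=y_R$, $\sum_j\operatorname{Var}y'_j\le\lambda\omega'$ and $E|\operatorname{supp}y'|\le\ell$.
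- The vector $x'$ is the mean of $p$ independent copies of $u(z)/f(z)$, where $z$ has distribution $\chi g^2f^2\nu/t$. Then $Ex'=x$ and $\operatorname{Cov}x'\preceq\Sigma_\chi/(pt)\preceq I/p$.
- The vector $x''$ is the mean of $p$ independent copies of $\langle\epsilon,x\rangle\epsilon$, where $\epsilon$ has the distribution of Step 1. Then $Ex''=x$ and $\operatorname{Cov}x''\preceq3I/p$.

Put $\psi=\zeta f_{x'}f_{x''}g_{y'}$ and $\Omega'=\{j;\ |\int\psi v_jd\nu|\ge\tau/32\}$. Fix $j\in R$ and consider
$$I_1=\int\zeta f^2g_{y'}v_jd\nu,\qquad I_2=\int\zeta f_{x'}fg_{y'}v_jd\nu,\qquad I_3=\int\psi v_jd\nu.$$

By (3.8), $|EI_1|\ge\tau/4$. Moreover, $I_1-EI_1$ is a sum of independent centered terms bounded by $\tau$. Hence $EI_1^4\le160(EI_1^2)^2$, and the Paley–Zygmund inequality gives $P(|I_1|\ge\tau/8)\ge c_1$, with $c_1$ independent of $C_1$.

By (3.2), the vector $\int\zeta fg_{y'}v_ju\,d\nu$ has norm at most $\|\zeta fg_{y'}\|$. Therefore
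$$E(I_2-I_1)^2\le\frac{E\|\zeta fg_{y'}\|^2}p\le\frac{2\lambda\omega'}p\le\frac{2\tau^2}{C_1},$$
and $P(|I_2|\ge\tau/16)\ge c_1/2$ when $C_1$ is large.

Given $x'$ and $y'$, the variable $I_3$ has mean $I_2$ and is a quadratic polynomial in 8-wise independent signs. By Bonami's inequality [15, Chapter 9], its conditional fourth moment is at most 81 times the square of its conditional second moment. Thus $|I_3|\ge|I_2|/2$ with conditional probability at least $1/144$.

It follows that $P(j\in\Omega')\ge c_2:=c_1/288$ for every $j\in R$. Consequently, with probability at least $c_2/2$,
$$\omega(y_{R\cap\Omega'})\ge c_2\omega'/2.\tag{3.9}$$

We next bound $|\Omega'|$. Where $\zeta=1$, both $Ef_{x'}^2$ and $Ef_{x''}^2$ are at most $f^2+3s/p\le\Lambda^{64}t$. Also $Eg_{y'}^2\le g_{y_R}^2+\lambda\omega'$ pointwise, and $E\|x'\|_2^2\le1+s/(pt)\le\Lambda^{64}$. Hence
$$E\|\psi\|^2\le(\Lambda^{64}t)^2\omega'+\Lambda^{64}t\cdot\lambda\omega'\cdot\Lambda^{64}\le\Lambda^{149}t^2.$$
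If $2/C_1<c_2/2$, Markov's inequality gives an outcome that satisfies (3.9), $|\operatorname{supp}y'|\le p$ and $\|\psi\|^2\le C_1\Lambda^{149}t^2$. For this outcome $\Omega'\in\mathcal T(\zeta,p)$, after rescaling $y'$.

By (3.2), the sum of $(\int\psi v_jd\nu)^2$ over any set of at most $D$ indices is at most $\|\psi\|^2$. By (3.7), each index of $\Omega'$ contributes at least $2^{-18}t^2/r$. So $\Omega'$ cannot contain $\lceil r\Lambda^{150}\rceil$ indices. We have obtained
$$|\Omega'|\le r\Lambda^{150},\qquad\omega(y_{S\cap\Omega'})\ge2\Lambda^{-42},\qquad pL^2\le Cr\,\omega(y_{S\cap\Omega'}).\tag{3.10}$$

*Step 5: iteration.*

Start with $S=\operatorname{supp}y$. While $e(S)\ge t/8$, apply Steps 3 and 4 and replace $S$ by $S\setminus\Omega'$. This ends after at most $\Lambda^{42}$ rounds. Let $\Omega$ be the union of the sets $\Omega'$, so that $|\Omega|\le r\Lambda^{192}$.

By (3.6), the stopping rule and the triangle inequality,
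$$\sqrt{6\Lambda^9t}\,\|y_\Omega\|_2\ge\sqrt{t/2}-\sqrt{t/8}.$$
Thus $\omega(y_\Omega)\ge\Lambda^{-9}/48\ge2\Lambda^{-10}$, and so $h_0L^2\le r\,\omega(y_\Omega)$. Adding the last inequality of (3.10) over the rounds completes the proof. ∎

**Lemma 3.5.** Assume (3.2), but not necessarily (3.3), and put $W=E\sup_{y\in Y}\|Xy\|_2$.

(i) We have $W^2\le C(s+r\log s\,\log(en/r))$.

(ii) If $D\ge r\Lambda^{151}$, then $W^2\le C(s+r\Lambda_*)$.

**Proof.** Each column of $X$ has covariance at most $I$, so $W^2\le Cr(s+\Lambda)$. This settles the cases $\Lambda>s$ and $\Lambda<C_0$.

The integral conditions in (3.2) and the distribution of $X$ depend on $\nu$ only through at most $3n^4$ moments. By Carathéodory's theorem for cones, we may therefore assume (3.3).

If $s>r\Lambda^2$, then (i) implies (ii). So in case (ii) we assume $s\le r\Lambda^2$. Put $D_1=n$ in case (i) and $D_1=r\Lambda^{202}$ in case (ii). Let
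$$q=2+\log(D_1/r),\qquad K=\lfloor\tfrac12\log_2r\rfloor,\qquad L_k=2^{-k}\sqrt r.$$
Since $\log s\log\Lambda\le\Lambda+2\log s\log\log s$, it is enough in both cases to prove
$$W^2\le C\Theta,\qquad\Theta:=s+r\Lambda+rq\log s.$$

*Step 1: a description of $y$.*

For $y\in Y$ we construct sets $\Omega_0\subset\dots\subset\Omega_K$, each of size at most $D_1$, such that
$$d\big(y_S,L_k^2\omega(y_S)\big)<\Lambda^{-7}\quad\text{for every }S\text{ disjoint from }\Omega_k.\tag{3.11}$$
In case (i), every $\Omega_k$ is $\{1,\dots,N\}$.

In case (ii), start with $\Omega_0=\emptyset$. This satisfies (3.11) because $\|\Sigma(y_S)\|\le r\omega(y_S)$. At level $k\ge1$, as long as some $S$ violates (3.11) for the current set, add the set that Lemma 3.4 gives for $y_S$ and $L_k$. The weights captured by different additions have disjoint supports. So there are at most $\Lambda^{10}$ additions in all, and $\sum hL_k^2\le Cr$, where the sum is over all additions.

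Put $y^k=y_{\Omega_k}$. We also run the procedure of Lemma 3.1(i) with $w=y$ and $b=D_1^{1/q}$, continuing it from one level to the next. Write $\hat y$ for the current value of $J(\eta_i)$. At level $k$, after $\Omega_k$ has been chosen, suppose that $|g_{y^k}(z)-g_{\hat y}(z)|>L_k$ for some $z\in Z_0$. We then take a step with $\xi_i=\pm v(z)_{\Omega_k}$ and margin $L_k$. This is permitted because $\hat y$ is supported in $\Omega_k$.

Let $\hat y^k$ be the value of $\hat y$ when no such $z$ remains; note that $\hat y^0=0$. Since $b\|y\|_{q'}\le e\sqrt r$, the sum of $L_k^2$ over all steps is at most $e^2qr$. For the same reason $\|y^k-\hat y^k\|_1\le3b\|y\|_{q'}\le9\sqrt r$. By Lemma 3.2,
$$\Sigma(y^k-\hat y^k)\preceq3L_k^2I.\tag{3.12}$$

We record the construction as a word with three kinds of letters.

- The addition of a set from $\mathcal T_h$ has cost $23\Lambda h$.
- A step $(z,\pm)$ has cost $11\log s$.
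- The end of a level has cost 2.

The sum of $e^{-\text{cost}}$ over all letters is at most $1/2$, so at most $2e^H$ words have cost at most $H$. Let $H_k$ be the cost of the word up to the end of level $k$, with $H_{-1}=0$. This word determines $\Omega_i$ and $\hat y^i$ for all $i\le k$, and
$$\sum_{k=0}^KL_k^2(H_k-H_{k-1})\le C(r\Lambda+rq\log s).\tag{3.13}$$

*Step 2: subspaces of $\mathbb R^s$.*

Let $V_k$ be the span of the eigenvectors of $\Sigma(\hat y^k)$ with eigenvalue above $25L_k^2$. By (3.11),
$$\Sigma(y-y^k)\preceq2L_k^2I+\Gamma_k,\qquad\Gamma_k\succeq0,\quad\operatorname{tr}\Gamma_k\le s\Lambda^{-7}.$$
With (3.12), this gives $\Sigma(\hat y^k)\preceq3(\Sigma(y)+\Gamma_k+5L_k^2I)$. Hence $\dim V_k$ is at most the number of eigenvalues above $L_k^2$ of $\Sigma(y)$, plus the corresponding number for $\Gamma_k$. As $\operatorname{tr}\Sigma(y)\le s$,
$$\sum_{k=0}^KL_k^2\dim V_k\le\tfrac43s+(K+1)s\Lambda^{-7}\le2s.\tag{3.14}$$

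Let $P_k$ be the orthogonal projection onto $V_0+\dots+V_k$, so that $P_0=0$. Put $P_{K+1}=I$, $y^{K+1}=y$ and $H_{K+1}=H_K$. For $0\le k\le K$ define
$$Q_k=P_{k+1}-P_k,\qquad\Delta_k=y^{k+1}-y^k,\qquad h_k=\Lambda+H_{k+1}+\operatorname{rank}P_{k+1}.$$
The numbers $L_k$ decrease geometrically and $L_K<2$. So (3.13) and (3.14) give
$$\sum_{k=0}^KL_k^2h_k\le C\Theta.\tag{3.15}$$
Summing the differences of $P_kXy^k$, we obtain
$$Xy=\sum_{k=0}^KQ_kXy^k+\sum_{k=0}^KP_{k+1}X\Delta_k.\tag{3.16}$$

*Step 3: union bounds.*

For each subspace that occurs as the range of some $Q_k$ or $P_{k+1}$, fix a $1/2$-net of its unit sphere with at most $5^{\dim}$ points. For $1\le\kappa\le3\Lambda$, consider all triples $(k,\Omega_k,x)$ that arise from some $y\in Y$ with $4h_k\le4^\kappa\Lambda$, where $x$ lies in one of the two corresponding nets. With $h=4^{\kappa-1}\Lambda$, their number is at most
$$4(K+1)(5e)^h\le\exp(4^\kappa\Lambda).$$
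We apply Lemma 3.3 to the vectors $x$ in these triples.

For each triple we also consider
$$\sup\{\langle x,Xw\rangle;\ w\in Y,\ \operatorname{supp}w\subset\Omega_k,\ \|f_xg_w\|\le7L_k\}.\tag{3.17}$$
The entries of $X^\star x$ are Gaussian with variance at most 1, and $|\Omega_k|\le D_1$. So the mean of (3.17) is at most $C\sqrt{r\log(eD_1/r)}\le C\sqrt{rq}$. By Gaussian concentration, (3.17) exceeds its mean by more than $14L_k\sqrt{4^\kappa\Lambda}$ with probability at most $\exp(-2\cdot4^\kappa\Lambda)$.

With probability at least $1-6\Lambda/n\ge1/2$, all these bounds hold for all $\kappa$. We work on this event.

Fix $y$ and $k$, and take the least $\kappa$ with $4h_k\le4^\kappa\Lambda$. Then $4^\kappa\Lambda\le16h_k$. Also $1\le\kappa\le3\Lambda$, since $\Lambda\le h_k\le n^2$ by (3.15).

A unit vector $x$ in the range of $Q_k$ is orthogonal to $V_k$. So (3.12) gives $\|f_xg_{y^k}\|\le(5+\sqrt3)L_k\le7L_k$. The bound on (3.17) therefore yields
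$$\|Q_kXy^k\|_2^2\le C(rq+L_k^2h_k).$$
The ranges of the $Q_k$ are orthogonal and $K+1\le C\log s$. By (3.15), the first sum in (3.16) has norm at most $C\sqrt\Theta$.

The support of $\Delta_k$ is disjoint from $\Omega_k$. So (3.11) and Lemma 3.3 give
$$\|P_{k+1}X\Delta_k\|_2\le C\Big(\sqrt\Lambda\,\|\Delta_k\|_1+L_k\sqrt{h_k\,\omega(\Delta_k)}+\sqrt s/\Lambda\Big).$$
We have $\sum_k\|\Delta_k\|_1\le\sqrt r$, $\sum_k\omega(\Delta_k)\le2$ and $K+1\le\Lambda$. By the Cauchy–Schwarz inequality and (3.15), the second sum in (3.16) also has norm at most $C\sqrt\Theta$.

Thus $\sup_Y\|Xy\|_2\le C\sqrt\Theta$ with probability at least $1/2$. This supremum is a $\sqrt r$-Lipschitz function of $\gamma$, so the same bound holds for its mean. ∎

**Proof of Theorem 3.1.** Put $D=r$ in case (i) and $D=\lceil r\Lambda^{151}\rceil$ in case (ii). Let
$$B_D=\max_{|S|\le D}\|\tilde A_S\|,\qquad B=\max\big(1,\|\tilde A_{T_0}\|,B_D\big).$$
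The matrix Chernoff inequality [16, Theorem 5.1.1] gives $E\|\tilde A_{T_0}\|^2\le2+\rho^2s\log s/m$.

For independent signs $\epsilon_i$, the Rudelson–Vershynin inequality [2] states that
$$E_\epsilon\max_{|S|\le D}\Big\|\sum_i\epsilon_i(a_i)_S(a_i)_S^\star\Big\|\le C\rho\sqrt{D\Lambda^3\log(2m)}\ \max_{|S|\le D}\|A_S\|.$$
By symmetrization, $EB_D^2\le2+C\rho^2D\Lambda^3\log(2m)/m$. The assumptions on $m$ therefore give $EB\le C$.

Given $A$, take $Z=\{1,\dots,m\}$ and $\nu(i)=\rho^2/(mB^2)$. Let $u(i)$ and $v(i)$ be the restrictions of $a_i/\rho$ to $T_0$ and $T_0^c$. Then (3.2) holds, and
$$\frac{\rho^2}m\sum_i\gamma_iu(i)v(i)^\star=\frac{\rho B}{\sqrt m}X.$$
By isotropy, $Eu(i)v(i)^\star=0$. Gaussian symmetrization gives $E\tilde\mu_{T_0,r}\le C\rho\,E(BW)/\sqrt m$. Lemma 3.5 now gives the asserted bounds for the expectation, with $\beta=0$.

Finally, $\tilde\mu_{T_0,r}$ is a supremum of sums of independent centered terms. The terms are bounded by $\rho^2\sqrt{sr}/m$, and each sum has variance at most $\rho^2r/m$. By Talagrand's inequality in the form of [17], with probability at least $1-e^{-\beta}$,
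$$\tilde\mu_{T_0,r}\le2E\tilde\mu_{T_0,r}+C\rho\sqrt{r\beta/m}+C\rho^2\sqrt{sr}\,\beta/m.$$
Since $\beta\le m/(\rho^2s)$, the last term is absorbed by the one before it. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1(ii) with $r=\lceil s/\Lambda_*\rceil$ and $\beta=\log n$. If $r=1$, then (3.1) follows from $\|\tilde A_{T_0}^\star\tilde Ax\|_2\le\tilde\mu_{T_0,1}\|x\|_1$. Otherwise $s\le r\Lambda_*\le2s$. Dividing $x$ into blocks of $r$ entries in decreasing order of modulus gives
$$\|\tilde A_{T_0}^\star\tilde Ax\|_2\le\tilde\mu_{T_0,r}\big(\|x\|_2+\|x\|_1/\sqrt r\big),$$
which implies (3.1).

For the converse, take the matrix of Theorem 2.1 with $r=\lceil s/\log s\rceil$, so that $es/r\ge\log s$. With positive probability both (2.1) and (3.1) hold. Hence
$$c\sqrt{r\Lambda_*}\le a\sqrt s+b\sqrt r.$$
Since $r\Lambda_*\ge s\log\log s$, the term $a\sqrt s$ is at most half of the left side for large $s$. ∎

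**Remark.** Let $r\le s/\log s$, and consider the condition that $E\tilde\mu_{T_0,r}\le\delta$ for all $\rho$-admissible matrices. In the range $m\ge\rho^2s\log^{155}(\rho n)$, the threshold for this condition has order
$$\rho^2\delta^{-2}\big(s+r\log n+r\log s\log\log s\big),$$
in place of the order $\rho^2\delta^{-2}sr\log n$ in [9].

For fixed $\delta$, Candès and Plan control the whole weak RIP constant with order
$$\rho^2\max\big(s\log(\rho^2s),\ r\log n\log^2r\log(\rho^2r\log n)\big)$$
rows [8]. This can be smaller than the number required in Theorem 3.1(ii). What our theorems determine is the coefficient of $\delta^{-2}$ for the correlation term.

## 4 Conclusions

Theorem 2.1 shows that Inoue's estimate of the coefficient of correlation cannot be improved beyond the first quantity in (1.3). Theorem 3.1 shows that it can be improved to the second when $m\ge\rho^2s\,\mathrm{polylog}(\rho n)$. In this range of $m$, the two theorems determine the worst-case order when $r\le s/\log s$, when $\log n\ge\log s\log\log s$, and, by part (i), when $n=O(s)$. Theorem 3.2 gives the optimal order of the coefficient of $\|x\|_1$ in the corresponding inequality for all vectors.

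In the remaining cases our bounds on $\tilde\mu_{T_0,r}$ differ by at most a factor $C\sqrt{\log\log s}$. We have not decided whether (2.1) is sharp there.
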